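# On Pure Equilibrium Strategies in Dynamic Gaussian Signaling Games: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper revisits a finite horizon signaling game with quadratic costs, in which a sender observes two independent, stationary, scalar Gauss–Markov processes, a state and a bias. Sayin, Akyol and Başar stated that the multi-stage game has a pure linear Stackelberg equilibrium if and only if the autoregressive coefficients $a_x$ and $a_\theta$ are equal. The "only if" part is false, so the theorem cannot be proved as stated. We prove the "if" part in a few lines, and show that $a_x=a_\theta$ is the exact condition for a different property: that repeating the static strategy is optimal. We then show that a pure linear equilibrium exists whenever $a_xa_\theta\ge0$ or there are two stages. Some restriction is necessary, since we construct a four-stage game with $a_xa_\theta<0$ in which adding noise beats every pure linear strategy.

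## I. INTRODUCTION

This paper concerns games in which an informed *sender* signals to a *receiver* whose objective differs from the sender's. Without commitment, this is strategic information transmission [1]. When the sender commits to a strategy in advance, the solution concept is the Stackelberg equilibrium, as in Bayesian persuasion [2] and optimal disclosure [3]. For Gaussian variables and quadratic costs, the static game has a pure (noiseless) linear solution [4], [5].

Sayin, Akyol and Başar [6] studied a dynamic version, in which the state and the bias are autoregressive processes with coefficients $a_x$ and $a_\theta$. Their main result [6, Theorem 2] says that, for $n>1$ stages, a pure equilibrium exists among linear strategies if and only if $a_x=a_\theta$. Its proof uses an existence result, the static solution, a reduction to memoryless strategies and an expansion of the last two stage costs.

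The closest later work is [7], by the same authors. It bounds the sender's cost by a semidefinite program and, from a study of the extreme points, asserts that pure linear strategies with vector signals are optimal for all parameters. Reference [8] shows that every feasible point of that program is attained by a linear signal with noise. It also finds that noise can help against a receiver of unknown type.

Here we show that neither the condition in [6] nor the unrestricted assertion in [7] is correct. For the stationary scalar model, we prove the following.

- If $a_x=a_\theta$, repeating the static strategy is optimal, even among nonlinear and randomized strategies. This is the true half of [6, Theorem 2]. Our proof is one difference of squares and one covariance, and uses none of the machinery of [6] or [7]. For $n\ge2$, that strategy is optimal in no other case (Theorem 1).
- A pure linear equilibrium exists whenever $a_xa_\theta\ge0$ or $n=2$ (Theorem 2). Hence the other half fails at every horizon $n\ge2$. Example 1 is a counterexample that can be checked by hand.
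- For $n=4$ and some parameters with $a_xa_\theta<0$, no pure linear equilibrium exists (Theorem 3).

We do not classify all games with $a_xa_\theta<0$ and $n\ge3$. Diagonalizing the static cost goes back to [4], and the covariance constraints (4) below are those of [7]. Our Lemma 1 is semidefinite weak duality [9], written out for those constraints. All of these are derived in the text.

The paper proceeds as follows. In Section II, we describe the game. In Section III, we determine when the static strategy is optimal. In Sections IV and V, we treat existence and non-existence of pure equilibria. In Section VI, we conclude.

## II. PRELIMINARIES

The state $\{x_k\}$ and the bias $\{\theta_k\}$ are independent, zero-mean, stationary Gaussian processes with variances $\sigma_x^2,\sigma_\theta^2>0$. They satisfy
$$x_{k+1}=a_xx_k+w_k,\qquad \theta_{k+1}=a_\theta\theta_k+v_k, \tag{1}$$
where $|a_x|,|a_\theta|<1$ and $(w_k,v_k)$ is independent of the past. This scalar model is the setting of [6, Theorem 2]. Let
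$$s_k=\begin{bmatrix}x_k\\ \theta_k\end{bmatrix},\quad A=\operatorname{diag}(a_x,a_\theta),\quad \Sigma=\operatorname{diag}(\sigma_x^2,\sigma_\theta^2),\quad Q=\Sigma-A\Sigma A\succ0 .$$
Vectors are columns, and the coordinates of $\xi\in\mathbb R^2$ are written $\xi_x,\xi_\theta$.

A *linear* strategy of the sender produces the signals
$$y_k=\sum_{j=1}^k\,(b_{k,j}x_j+c_{k,j}\theta_j+d_{k,j}z_j),\qquad k=1,\dots,n, \tag{2}$$
where the $z_j$ are standard normal and independent of each other and of the two processes. The strategy is *pure* if every $d_{k,j}$ is zero, and *memoryless* if only the terms with $j=k$ appear. In a *general* strategy, $y_k$ is any measurable, possibly vector-valued, function of $s_1,\dots,s_k$ and independent randomness.

For a stage-$k$ variable $r_k$, write $\hat r_k=\mathbb E\{r_k\mid y_1,\dots,y_k\}$ and $\tilde r_k=r_k-\hat r_k$. The receiver minimizes the mean squared error in $x_k$, and therefore plays $\hat x_k$. Since $\tilde x_k$ is orthogonal to $\hat\theta_k$, the sender's cost is
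$$J=\sum_{k=1}^n\mathbb E\{(x_k+\theta_k-\hat x_k)^2\}=n\sigma_\theta^2+\sum_{k=1}^n\mathbb E\{\tilde x_k^2+2\tilde x_k\tilde\theta_k\}. \tag{3}$$
As in [6], a (Stackelberg) *equilibrium* is a minimizer of $J$ among linear strategies.

## III. THE STATIC STRATEGY

Let $c\in(0,1)$ be the positive root of $c^2\sigma_\theta^2=(1-c)\sigma_x^2$, and define
$$p_k=x_k+c\theta_k,\qquad q_k=(1-c)x_k-c\theta_k .$$
We call $y_k=p_k$ the *static strategy*. For $n=1$ it is the solution of [4], [5], with cost $(1-c)\sigma_\theta^2$. The following theorem identifies what the condition $a_x=a_\theta$ characterizes.

**Theorem 1.** *Every general strategy has $J\ge n(1-c)\sigma_\theta^2$. For $n\ge2$, the following are equivalent:*

*(i) $a_x=a_\theta$;*

*(ii) some general strategy attains this bound;*

*(iii) the static strategy, which is pure and linear, is an equilibrium.*

*Proof.* We have $p_k^2-q_k^2=c(2-c)(x_k^2+2x_k\theta_k)$, and the same identity holds for the errors. Also, $\mathbb E\tilde q_k^2=c^2(2-c)\sigma_\theta^2-\mathbb E\hat q_k^2$. Hence (3) becomes
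$$J=n(1-c)\sigma_\theta^2+\frac1{c(2-c)}\sum_{k=1}^n\mathbb E\{\tilde p_k^2+\hat q_k^2\},$$
which gives the bound. By (1) and the choice of $c$,
$$\mathbb E\{p_jq_k\}=c^2\sigma_\theta^2\big(a_x^{|j-k|}-a_\theta^{|j-k|}\big).$$

*(i) implies (ii) and (iii).* If $a_x=a_\theta$, the jointly Gaussian processes $\{p_k\}$ and $\{q_k\}$ are independent. So $y_k=p_k$ gives $\tilde p_k=\hat q_k=0$ for all $k$. This completes the proof of the "if" part of [6, Theorem 2].

*(ii) implies (i).* If the bound is attained, then $p_1$ is a function of $y_1$, and $\hat q_2=0$. Thus $\mathbb E\{p_1q_2\}=0$, that is, $a_x=a_\theta$.

*(iii) implies (i).* Rescale $p_k$ and $q_k$ to unit variance. Up to terms independent of the past, $p_{k+1}$ equals $\alpha p_k+\delta q_k$ and $q_{k+1}$ equals $\delta p_k+\omega q_k$, where
$$\alpha=\frac{a_x+(1-c)a_\theta}{2-c},\qquad \omega=\frac{(1-c)a_x+a_\theta}{2-c},\qquad \delta=\mathbb E\{p_1q_2\}.$$
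Suppose that the static strategy is an equilibrium and $\delta\neq0$. Under this strategy, write $\hat q_k=\sum_{j\le k}\kappa_{k,j}p_j$ and $h_k=\mathbb E\hat q_k^2$. By stationarity, $h_k$ is nondecreasing. Since $(s_1,\dots,s_n)$ has a nonsingular covariance, $h_k<1$. The coefficient $\kappa_{k,k}$ has the sign of $\gamma_k=\operatorname{Cov}(p_k,q_k\mid p_1,\dots,p_{k-1})$. Here $\gamma_1=0$, and for $k\ge2$,
$$\gamma_k=-\mathbb E\{(\alpha p_{k-1}+\delta\hat q_{k-1})(\delta p_{k-1}+\omega\hat q_{k-1})\}=-\delta(\alpha+\omega h_{k-1}).$$

Change the single signal $y_j$ to $p_j+tq_j$. Each $\mathbb E\tilde p_k^2$ is then $O(t^2)$. For $k\ge j$, the least-squares error $\mathbb E\tilde q_k^2$ has derivative $-2\kappa_{k,j}\mathbb E\{\tilde q_kq_j\}$ at $t=0$. Optimality therefore requires
$$\sum_{k\ge j}\kappa_{k,j}\,\mathbb E\{\tilde q_kq_j\}=0 .$$
For $j=n$ this gives $\kappa_{n,n}=0$, so $\gamma_n=0$ and $\hat q_n=\delta p_{n-1}+\omega\hat q_{n-1}$. For $j=n-1$, with $\kappa=\kappa_{n-1,n-1}$, it then gives $[\kappa+(\delta+\omega\kappa)\omega](1-h_{n-1})=0$. That is,
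$$(1+\omega^2)\kappa=-\delta\omega .$$
On the other hand, $\delta\omega\kappa\ge0$. Indeed, $\kappa=0$ if $n=2$, and otherwise $\gamma_{n-1}=\gamma_{n-1}-\gamma_n=\delta\omega(h_{n-1}-h_{n-2})$. Hence $\omega=0$, and $\gamma_n=0$ gives $\alpha=0$. But then $a_x=a_\theta=0$, contradicting $\delta\ne0$. $\square$

## IV. PURE-STRATEGY EQUILIBRIUM

We now let the two squares vary from stage to stage. For a general strategy, let $P_k$ and $S_k$ be the error covariances of $s_k$ given the first $k$ and the first $k-1$ signals, respectively. By (1), and because an additional signal cannot increase the error covariance,
$$0\preceq P_k\preceq S_k,\qquad S_1=\Sigma,\qquad S_{k+1}=AP_kA+Q. \tag{4}$$
By (3),
$$J=n\sigma_\theta^2+\sum_{k=1}^n\operatorname{tr}(VP_k),\qquad V=\begin{bmatrix}1&1\\1&0\end{bmatrix}.$$
If the strategy is linear and $y_k=l_k's_k$ with $l_k\ne0$, Gaussian conditioning gives
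$$P_k=S_k-\frac{S_kl_kl_k'S_k}{l_k'S_kl_k}. \tag{5}$$
The following lemma gives a test for optimality.

**Lemma 1.** *Let the vectors $l_k,m_k$ satisfy $m_{n+1}=0$ and*
$$V-Am_{k+1}m_{k+1}'A=l_kl_k'-m_km_k',\qquad k=1,\dots,n. \tag{6}$$
*Then every solution of (4) satisfies*
$$\sum_{k=1}^n\operatorname{tr}(VP_k)=-m_1'\Sigma m_1-\sum_{k=2}^nm_k'Qm_k+\sum_{k=1}^n\big[l_k'P_kl_k+m_k'(S_k-P_k)m_k\big]. \tag{7}$$
*If all $l_k\neq0$ and the strategy $y_k=l_k's_k$ yields $l_k'S_km_k=0$ for all $k$, then it minimizes $J$ among general strategies.*

*Proof.* By (4) and (6),
$$\operatorname{tr}(VP_k)=l_k'P_kl_k-m_k'P_km_k+m_{k+1}'(S_{k+1}-Q)m_{k+1}.$$
Summing gives (7). The bracketed terms are nonnegative by (4), and for the given strategy they vanish by (5). $\square$

This is already enough to disprove [6, Theorem 2].

**Example 1.** Let $n=2$, $\sigma_x^2=1$, $\sigma_\theta^2=2$, $a_\theta=\sqrt{5/6}$ and $a_x=-\frac25a_\theta$. Condition (6) is met by the identities
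$$x^2+2x\theta=\tfrac13(2x+\theta)^2-\tfrac13(x-\theta)^2,$$
$$x^2+2x\theta-\tfrac1{90}(2x+5\theta)^2=\tfrac{50}{990}(5x+2\theta)^2-\tfrac{19}{990}(4x-5\theta)^2,$$
since $\frac13(a_xx-a_\theta\theta)^2=\frac1{90}(2x+5\theta)^2$. Take
$$y_1=5x_1+2\theta_1,\qquad y_2=2x_2+\theta_2 .$$
Then $y_1$ is uncorrelated with $4x_1-5\theta_1$, and $y_2$ is uncorrelated with both $y_1$ and $x_2-\theta_2$. So $l_k'S_km_k=0$ for $k=1,2$. This pure strategy is an equilibrium, although $a_x\ne a_\theta$.

**Remark 1.** The proof in [6] fails just after its equation (36). Two terms of the objective contain the noise variance, and it is inferred that zero noise can be optimal only if both are nonnegative. Optimality, however, constrains only their sum.

To find the vectors of Lemma 1 in general, let $S\succ0$ and let $W$ be symmetric with $\det W<0$. The spectral decomposition of $S^{1/2}WS^{1/2}$ gives linearly independent vectors $l,m$ with
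$$W=ll'-mm',\qquad l'Sm=0 .$$
We call this the *$S$-split* of $W$. The matrices $ll'$ and $mm'$ are continuous in $(W,S)$, because the positive and negative parts of a symmetric matrix are continuous. We also note that
$$\det(V-\mu\mu')=-1-\mu_\theta^2+2\mu_x\mu_\theta . \tag{8}$$
The next lemma modifies the split so that this determinant stays negative when (6) is solved backward with $a_xa_\theta\ge0$.

**Lemma 2.** *Let $S\succ0$ and $W=V-\mu\mu'$, where $\mu_x\mu_\theta\le0$. One can write $W=ll'-mm'$, with $m_xm_\theta\le0$ and with $ll',mm'$ continuous in $(W,S)$, so that either*

*(a) $l'Sm=0$, or*

*(b) $m_x=0$ and $S_{12}+S_{22}<0$.*

*Proof.* We have $W_{11}\le1\le W_{12}$, $W_{22}\le0$ and $\det W<0$. Take the $S$-split, and keep it if $m_xm_\theta\le0$.

Otherwise $l_xl_\theta>m_xm_\theta>0$, and we may take all four coordinates positive. From $W_{22}\le0$ we get $l_\theta\le m_\theta$. Hence $l_x>m_x$, and so $W_{11}>0$. From $W_{12}\ge W_{11}$ we get
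$$l_x(l_\theta-l_x)\ge m_x(m_\theta-m_x)\ge m_x(l_\theta-l_x),$$
so $l_\theta\ge l_x$. With $\tau=m_x/l_x\in(0,1)$,
$$0=m'Sl=\tau\,l'Sl+(m_\theta-\tau l_\theta)(S_{12}l_x+S_{22}l_\theta).$$
The last factor must be negative, and therefore $S_{12}+S_{22}<0$. In this case, replace the split by
$$l=\frac{(W_{11},W_{12})'}{\sqrt{W_{11}}},\qquad m=\Big(0,\sqrt{-\det W/W_{11}}\Big)',$$
which satisfies (b).

For continuity, it suffices that the two choices agree when the $S$-split has $m_xm_\theta=0$. In that case $m_\theta\ne0$, since $m_\theta=0$ would force $l_\theta=0$ and $W_{12}=0$. So $m_x=0$, $l_xl_\theta=W_{12}$ and $l_x^2=W_{11}>0$. The two choices thus agree up to signs. $\square$

**Theorem 2.** *Suppose that $a_xa_\theta\ge0$ or $n=2$. Then some pure memoryless linear strategy minimizes $J$ among general strategies, and is therefore an equilibrium. Moreover, every memoryless equilibrium is pure.*

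*Proof.* First let $a_xa_\theta\ge0$. Let $\mathcal K$ be the compact convex set of tuples $(S_1,\dots,S_n)$ with $Q\preceq S_k\preceq\Sigma$. Given such a tuple, solve (6) backward from $m_{n+1}=0$, using Lemma 2 with $S=S_k$ and $\mu=Am_{k+1}$. The lemma applies because
$$\mu_x\mu_\theta=a_xa_\theta\, m_{k+1,x}m_{k+1,\theta}\le0 .$$
By (8), $l_k$ and $m_k$ are linearly independent. Now compute, from (4) and (5), the tuple produced by the strategy $y_k=l_k's_k$. This defines a continuous map from $\mathcal K$ to itself. By Brouwer's theorem, a continuous self-map of a nonempty compact convex set in a Euclidean space has a fixed point.

At a fixed point, case (b) cannot occur. Suppose it occurs at stage $k$. Then $k\ge2$, since $S_1=\Sigma$ is diagonal. Because $m_{k,x}=0$, equation (6) at stage $k-1$ gives
$$l_{k-1,x}^2=1+m_{k-1,x}^2\ge1,\qquad l_{k-1,x}l_{k-1,\theta}=1+m_{k-1,x}m_{k-1,\theta}\le1 .$$
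Thus $y_{k-1}$ is a nonzero multiple of $x_{k-1}+t\theta_{k-1}$ for some $t\le1$, and $\tilde x_{k-1}=-t\tilde\theta_{k-1}$. With $T=\mathbb E\tilde\theta_{k-1}^2\le\sigma_\theta^2$, we obtain
$$(S_k)_{12}+(S_k)_{22}=-a_xa_\theta tT+a_\theta^2T+(1-a_\theta^2)\sigma_\theta^2\ge(1-a_xa_\theta t)T\ge0,$$
which contradicts (b). So (a) holds at every stage, and Lemma 1 proves optimality.

Next let $n=2$ and $a_xa_\theta<0$. We use the same map with the unmodified $S_k$-splits, so we need only check that they exist. At stage 2, $\det V<0$. Since $V+m_2m_2'$ is singular, $2m_{2,x}m_{2,\theta}=m_{2,\theta}^2-1\ge-1$. Hence $\mu=Am_2$ has $2\mu_x\mu_\theta\le|a_xa_\theta|<1$, and (8) is negative at stage 1. Lemma 1 applies at any fixed point.

In both cases, (7) shows that every equilibrium has $P_kl_k=0$ for all $k$. A memoryless strategy with $d_{k,k}\ne0$ has $P_k\succ0$, so it is not an equilibrium. $\square$

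## V. MIXED STRATEGIES

The following theorem shows that the hypothesis of Theorem 2 cannot simply be dropped. None of the preceding results depends on it.

**Theorem 3.** *For $n=4$, there exist $a_x\in(0,1)$, $a_\theta\in(-1,0)$ and $\sigma_x,\sigma_\theta>0$ for which a linear strategy with noise in $y_1$ costs strictly less than every pure linear strategy. This holds even if the pure strategies may use vector signals.*

*Proof.* We first solve a limiting problem: minimize $\sum_{k=1}^4\operatorname{tr}(V_0P_k)$ subject to (4), where
$$V_0=\begin{bmatrix}0&2\\2&0\end{bmatrix},\quad A=\operatorname{diag}(1,-\beta),\quad \Sigma=\operatorname{diag}(\sigma^2,1),\quad Q=\operatorname{diag}(0,\eta),$$
and $\eta=1-\beta^2$. We will choose $\beta<1$ close to $1$, and then $\sigma$. Identity (7) is algebraic, and holds here with $V_0$ in place of $V$.

*Step 1: a solution of (6) with $l_1=0$.* Let $R=\operatorname{diag}(1,-1)$, $l_4=\bar l_4=(1,1)'$ and $m_4=(1,-1)'$. Given numbers $\rho_k$, define for $k=3,2,1$
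$$\mu_k=Am_{k+1},\qquad \epsilon_k=1-\mu_{k,x}\mu_{k,\theta},\qquad C_k=\sqrt{1+\rho_k^2\epsilon_k},$$
$$\bar l_k=C_k\mu_k-\rho_kR\mu_k,\qquad l_k=\sqrt{\frac{\epsilon_k}{1-\epsilon_k}}\;\bar l_k,\qquad m_k=\frac{C_kR\mu_k-\rho_k\epsilon_k\mu_k}{\sqrt{1-\epsilon_k}} .$$
Provided that $0\le\epsilon_k<1$, expansion gives
$$l_kl_k'-m_km_k'=\frac{\epsilon_k\mu_k\mu_k'-R\mu_k\mu_k'R}{1-\epsilon_k}=V_0-\mu_k\mu_k',$$
which is (6). Multiplying the two coordinates of $m_k$ gives
$$\epsilon_{k-1}=1-\beta-\beta\rho_k^2\epsilon_k(1-\epsilon_k).$$
Thus $\epsilon_3=1-\beta$ and $\epsilon_2=(1-\beta)(1-\beta^2\rho_3^2)$. Let $\rho_3\in[\frac14,\frac13]$, $\rho_1=0$ and
$$\rho_2=\big[\beta(1-\beta^2\rho_3^2)(1-\epsilon_2)\big]^{-1/2}.$$
Then $\epsilon_1=0$, so $l_1=0$ and $m_1=R\mu_1$.

For $k=2,3$, define $g_k$ by $\bar l_k'g_k=0$ and $m_k'g_k=1$. At $\beta=1$ we have $\rho_2=(1-\rho_3^2)^{-1/2}\in(1,1.1)$ and
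$$\mu_k=(1,1)',\quad m_k=(1,-1)',\quad \bar l_k=(1-\rho_k,1+\rho_k)',\quad Ag_k=\tfrac12(1+\rho_k,1-\rho_k)'. \tag{9}$$
All these quantities are well defined and continuous in $(\beta,\rho_3)$ on $[\beta_0,1]\times[\frac14,\frac13]$, for some $\beta_0<1$.

*Step 2: the last three stages.* For $k\ge2$, let $P_k$ be given by (5). By (9), its denominator is at least $\eta\, l_{k,\theta}^2>0$ for $\beta<1$ near $1$. The $k$th bracket in (7) vanishes if $l_k'S_km_k=0$. For $k=2,3$, this condition says that $S_km_k=\eta D_kg_k$ for a scalar $D_k$, necessarily $D_k=m_k'S_km_k/\eta$. It implies $P_k=\eta D_kg_kg_k'$, since both sides agree on $l_k$ and $m_k$. For every vector $\xi$, it therefore implies $\xi'S_{k+1}m_{k+1}=\eta F_k(\xi)$, where
$$F_k(\xi)=D_k(\xi'Ag_k)(m_{k+1}'Ag_k)+\xi_\theta m_{k+1,\theta}.$$

Accordingly, define $D_2$ by $F_2(\bar l_3)=0$, and put $D_3=F_2(m_3)$. The last three brackets in (7) then vanish provided that
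$$F_3(\bar l_4)=0\qquad\text{and}\qquad S_2m_2=\eta D_2g_2 . \tag{10}$$
At $\beta=1$, (9) gives
$$D_2=\frac{1+\rho_3}{\rho_2(1-\rho_2\rho_3)}>1.1,\qquad D_3=\frac{1+\rho_2}{1-\rho_2\rho_3},\qquad F_3(\bar l_4)=\frac{\rho_3(1+2\rho_2)-1}{1-\rho_2\rho_3}.$$
The last expression is negative at $\rho_3=\frac14$ and positive at $\rho_3=\frac13$. Hence, for each $\beta$ near $1$, we can choose $\rho_3$ so that $F_3(\bar l_4)=0$. The estimates below are as $\beta\uparrow1$, and are uniform in $\rho_3$.

*Step 3: the first stage.* The second condition in (10) and the vanishing of the first bracket amount to
$$P_1\mu_1=r:=A^{-1}(\eta D_2g_2-Qm_2),\qquad P_1m_1=\Sigma m_1 .$$
Here $r=O(\eta)$, and $\mu_1'r=\eta(D_2-m_{2,\theta}^2)\ge\eta/20$ for $\beta$ near $1$. The two equations define a symmetric matrix $P_1$ exactly when
$$m_1'r=\mu_1'\Sigma m_1=\sigma^2\mu_{1,x}^2-\mu_{1,\theta}^2 .$$
Choose $\sigma^2=1+o(1)$ to satisfy this. In the basis $(\mu_1,m_1)$, the quadratic forms $P_1$ and $\Sigma-P_1$ have the matrices
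$$\begin{bmatrix}\mu_1'r&O(\eta)\\O(\eta)&2+o(1)\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}2+o(1)&0\\0&0\end{bmatrix}.$$
So, for $\beta$ near $1$, we have $P_1\succ0$, while $\Sigma-P_1$ is positive semidefinite of rank one. Consequently $P_1^{-1}-\Sigma^{-1}=ff'$ for some vector $f$. The strategy
$$y_1=f's_1+z_1,\qquad y_k=l_k's_k\quad(k=2,3,4) \tag{11}$$
produces these covariances. By (7), they solve the limiting problem.

We claim that every minimizer $(\bar P_k,\bar S_k)$ has $\bar P_1=P_1$. Its brackets in (7) must vanish. The first gives $(\bar P_1-P_1)m_1=0$, so $\bar P_1=P_1+thh'$ for some $t$, where $h=(-m_{1,\theta},m_{1,x})'$. The second gives $\bar l_2'\bar S_2m_2=0$, and hence
$$t\,(\bar l_2'Ah)(m_2'Ah)=0 .$$
By (9), the two factors in parentheses are $-2\rho_2+o(1)$ and $2+o(1)$. So $t=0$. Fix $\beta<1$ close enough to $1$ for all of the above to hold.

*Step 4: return to the game.* For an integer $j\ge2$, take
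$$a_x=1-1/j,\qquad a_\theta=-\beta,\qquad \sigma_x=\sigma,\qquad \sigma_\theta=j,$$
and use $(x_k,\theta_k/j)'$ in place of $s_k$. In these coordinates, $A$ and $Q$ converge to those of the limiting problem, and
$$\frac2j\,(J-4j^2)=\sum_{k=1}^4\Big[\operatorname{tr}(V_0P_k)+\frac2j(P_k)_{11}\Big].$$
The covariances of strategy (11) converge to those constructed above, since the denominators in (5) stay positive.

Suppose that, for infinitely many $j$, some pure linear strategy does at least as well as (11). Its first signal either is zero or reveals a nonzero linear function of $s_1$ exactly. Its first error covariance is therefore equal to $\Sigma$ or singular. All error covariances lie between $0$ and $\Sigma$, so they converge along a subsequence. The limit is a minimizer of the limiting problem in which $\bar P_1$ is equal to $\Sigma$ or singular. This contradicts Step 3, so the theorem holds for all large $j$. $\square$

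**Remark 2.** These games have $A$ invertible and $\Sigma,Q\succ0$, as assumed in [7]. Theorem 3 therefore contradicts the assertion there that noiseless linear strategies are always optimal. In particular, the idempotent form in [7, Theorem 4] forces our $P_1$ to be equal to $\Sigma$ or singular, which Step 4 excludes. For this reason, Theorem 2 cannot be obtained by citing that result.

## VI. CONCLUSIONS

We have examined pure linear equilibria of the stationary scalar Gaussian signaling game. The sufficiency part of [6, Theorem 2] follows from a difference of squares, while its necessity part is false. For $n\ge2$, equality of the two coefficients characterizes optimality of the static strategy. When the coefficients differ, a pure memoryless strategy is still optimal if $a_xa_\theta\ge0$ or $n=2$, but noise is strictly beneficial in some four-stage games with $a_xa_\theta<0$. We leave open the exact description of the parameters for which noise is needed.
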